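\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Learning deep dendrites:\\ a separation between spiking and graded compartments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural-gradient plasticity makes learning in a passive dendrite independent of morphology.
We ask how much of this independence is possible when the dendrite is nonlinear.
The teacher is a feedforward tree of known shape, with independent inputs, unknown weights and unknown monotone transfer functions.
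Only its inputs and its somatic spikes are observed.
If its compartments emit stochastic all-or-none spikes and its branching is bounded, a somewhat larger student learns it in polynomial time by local natural-gradient steps.
The bound holds at every depth and for all weights, transfer functions and input distributions.
If the compartments emit graded signals, the same rule is polynomial up to logarithmic depth, but no statistical-query learner is polynomial at all depths.
On an unbranched chain of leaky rectifiers of size $N$, improving on a constant prediction by a fixed amount has worst-case statistical-query complexity $2^{2^{\Omega(\sqrt{\log N})}}$.
For spiking trees, we show that a cost exponential in the branching number is unavoidable in the same model.
Dendritic spikes thus remove a barrier to learning that graded dendrites have.
\end{abstract}

\section{Introduction}

A plasticity rule has to work in neurons of very different shapes.
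\citet{Kreutzer} turned this requirement into a principle: how a neuron learns should not depend on where its synapses sit.
In their model the dendrite only rescales each synaptic weight.
Morphology is then a choice of coordinates, and natural-gradient descent \citep{Amari} removes its effect.
For networks they pointed out that the exact natural gradient couples different units, and they suggested applying it to each unit separately, following \citet{Ollivier}.

Active dendrites make a single neuron into such a network.
They are commonly described as trees of nonlinear compartments \citep{Poirazi,Ujfalussy}, in which the effect of a distal synapse depends on the state of every compartment between it and the soma.
No rescaling of the weights removes this dependence.
Gradient-based and local rules have been proposed for active dendrites \citep{Schiess,Bicknell,Safaai}, but we know of no bound on their learning time in deep trees.
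This leaves the motivating question open in the case where morphology matters most.
Can a local rule learn a nonlinear dendrite efficiently, whatever its shape and parameters?

We study this question for a teacher with a known tree, monotone compartments and independent inputs.
The answer depends on what the compartments transmit.
For stochastic all-or-none spikes and bounded branching, unit-wise natural-gradient steps learn the teacher's firing probability in polynomial time at every depth.
For graded signals, the same rule has a cost exponential in the depth, and we prove that no statistical-query learner can make this cost polynomial.
The lower bound holds already for an unbranched dendrite in which every compartment has the same known, piecewise linear transfer function.

The closest guarantees come from learning theory.
\citet{KalaiSastry} learn a single unit with an unknown monotone Lipschitz transfer function and bounded weights.
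\citet{Hancock} learn trees of deterministic threshold units using membership queries.
\citet{Schapire} learns probabilistic read-once formulas of any depth under product distributions, even without knowing the tree, but his inputs are binary and his gates are products and one-variable affine maps.
\citet{Malach} learn Boolean circuits on a known complete binary tree, layer by layer, assuming that every relevant gate is noticeably correlated with the label.
Our upper bound allows any number of real-valued, arbitrarily weighted synapses per compartment, and it needs no margin, smoothness or correlation assumption.

On the negative side, the hard instances for monotone formulas \citep{FLS} and for rectifier networks \citep{Chen} use each input many times.
In ours, each input is used once, each layer holds one number, and the wiring is known.
To our knowledge, no superpolynomial lower bound was known in this setting.

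\section{Results}

\subsection{The dendritic teacher}

The teacher is a rooted tree with $N$ nodes.
Its leaves carry independent real inputs $x_i$ with arbitrary distributions, for example the synaptic potentials evoked by independent Poisson spike trains.
The other nodes are \emph{compartments}.
A leaf has output $s_i=x_i$, and a compartment $v$ has the potential
\begin{equation}
 V_v=b_v+\sum_{u\text{ child of }v}w_us_u ,
\end{equation}
with real weights and biases of any sign and size.
Each compartment has a nondecreasing transfer function $\phi_v$, which need not be continuous.
A \emph{graded} compartment outputs $s_v=\phi_v(V_v)$.
A \emph{spiking} compartment outputs $s_v=1$ with probability $\phi_v(V_v)\in[0,1]$ and $s_v=0$ otherwise, using its own independent noise.
The root is the soma. It is spiking, and we call its output $Y$.

We assume throughout that no graded compartment has a spiking child.
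This covers purely spiking trees, purely graded dendrites, and spiking trees fed by graded branches.
Two numbers describe the morphology:
\begin{itemize}
\item the \emph{branching number} $k$ is the largest number of spiking children of a compartment;
\item the \emph{graded depth} $d$ is the largest number of graded compartments on a path to the soma.
\end{itemize}
Synapses do not count towards $k$, and spiking compartments do not count towards $d$.
A bifurcating tree of spiking compartments has $k\le2$ and $d=0$, however deep it is.

The student knows the tree and the type of each compartment, and it observes independent trials $(x,Y)$.
It does not see the teacher's internal signals.
Its goal is a prediction $q(x)$ of the firing probability $f(x)=\Prob(Y=1\mid x)$ with a small error $\|f-q\|^2=\E_x(f(x)-q(x))^2$.

\subsection{The local rule}

As in the rule of \citet{Urbanczik}, parts of the dendrite learn to predict the somatic spike.
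Consider a student node with a feature vector $\xi\in\R^D$ whose components span the constants.
Its prediction is $q=\frac12+\omega\cdot\xi$, clipped to $[0,1]$.
Write $\langle\cdot\rangle$ for the average over a batch of $T$ trials.
At $\omega=0$, the gradient of the log-likelihood of $Y$ is $4\langle(Y-\frac12)\xi\rangle$, and the Fisher matrix is $4\langle\xi\xi^\top\rangle$.
One natural-gradient step of unit size gives
\begin{equation}\label{eq:rule}
 \omega=\langle\xi\xi^\top\rangle^{+}\,\big\langle(Y-\tfrac12)\,\xi\big\rangle ,
\end{equation}
where $+$ denotes the pseudoinverse.
When the features are indicators of disjoint events, this is an error-correcting update divided by the presynaptic rate, the scaling found by \citet{Kreutzer}.

Fix an integer resolution $m$.
The student has three kinds of nodes.
\begin{enumerate}
\item An \emph{input node} stores $m$ samples of its input $x_i$.
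These points and the open intervals around them divide $\R$ into at most $2m+1$ cells.
The node's \emph{message} is the cell that contains $x_i$.
\item A \emph{merge node} receives two messages.
Its features are the indicators of their joint values.
Its message is its prediction, rounded to the nearest multiple of $1/(2m)$.
\item A \emph{spike node} represents a spiking compartment $v$.
It receives one message $c_v$ and the predictions $q_u$ of the spiking children of $v$.
Its features are $\ind[c_v=a]\prod_{u\in A}q_u$, for all values $a$ and all subsets $A$ of these children.
It passes on its prediction $q_v$.
\end{enumerate}
At each compartment $v$, a binary tree of merge nodes combines the messages of the non-spiking children into $c_v$.
If there are no such children, $c_v$ is constant.
Let $N_v$ be the number of nodes in the subtree of $v$.
By Kraft's inequality, we can place child $u$ at depth at most $\lceil\log_2(N_v/N_u)\rceil$ in this binary tree.
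A graded compartment passes $c_v$ on as its own message.

The student has at most $2N$ nodes, and its output $q$ is the prediction at the soma.
Nodes are trained from the tips to the soma, each on a fresh batch, and are then frozen.
A node uses only $Y$ and the signals of its own children.

\subsection{Spiking dendrites can be learned at any depth}

\begin{theorem}\label{thm:upper}
Let $0<\varepsilon<1$, $m=\lceil2^{d+2}N^2/\varepsilon\rceil$ and $T=32\cdot2^km^4$.
For every teacher as above, the student satisfies $\E\|f-q\|^2\le\varepsilon$, where the expectation is over the training trials.
It uses
\[
 O\big(2^k\,16^d\,N^9\,\varepsilon^{-4}\big)
\]
trials, and its number of arithmetic operations is polynomial in the number of trials.
\end{theorem}

For a bifurcating spiking tree, the bound depends only on $N$ and $\varepsilon$.
Depth, attenuation, input rates and the steepness of the transfer functions do not enter.
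The theorem also controls the Kullback--Leibler cost.
For $\varepsilon\le1/4$, put $\tilde q=\sqrt\varepsilon+(1-2\sqrt\varepsilon)q$.
The divergence between the two firing distributions is at most $(f-\tilde q)^2/(\tilde q(1-\tilde q))$, which has mean at most $8\sqrt\varepsilon$.

The proof rests on two facts.
First, monotonicity prevents the effects of a branch from cancelling across states of the other branches.
A branch that matters for the output is therefore visible in its own correlation with $Y$.
Second, the output is an affine function of the firing probability of any one spiking compartment.
This turns learning at a spike node into an orthogonal projection, and the errors of its children add without being amplified.
At a merge node our error bound doubles, which is the source of the factor $16^d$.

\subsection{A depth barrier for graded dendrites}

One might hope to avoid this amplification with a better rule, for example by propagating errors backwards or by using the full Fisher matrix.
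We exclude this in the statistical-query model of \citet{Kearns}.
A learner in this model makes $Q$ adaptive requests for the mean of a function $\psi(x,Y)\in[-1,1]$.
It must succeed whenever all answers are correct up to a tolerance $\tau$.
It may be randomized and nonlocal, and it may use any architecture and unlimited computation.
The model covers Euclidean and natural-gradient descent when these are driven by bounded, averaged updates and must tolerate errors of size $\tau$ in the averages.
For a known input distribution, it also contains a version of our rule with $\tau=1/T$ (Section~\ref{sec:step}).

Call a tree \emph{unbranched} if each compartment has at most one compartment and at most one input among its children.

\begin{theorem}\label{thm:depth}
For every $\varepsilon<1/4$ there is $c>0$ such that, for all large $N$, some unbranched tree with $N$ nodes has the following property.
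Let the inputs be independent fair bits, let the soma be a threshold unit, and let all other compartments be graded with
\[
 \phi(V)=\max(V,V/2).
\]
Suppose that a statistical-query learner reaches $\|f-q\|^2\le\varepsilon$ with probability at least $1/2$, for all weights and biases on this tree.
Then
\[
 Q/\tau^2\ \ge\ 2^{2^{c\sqrt{\log N}}} .
\]
\end{theorem}

The constant prediction $1/2$ has error $1/4$, so the theorem rules out any fixed improvement on it.
The bound grows faster than every polynomial or quasipolynomial in $N$.
With spiking compartments, the same tree has $k=1$ and $d=0$, and it is learnable with polynomial $Q$ and $1/\tau$.

Every compartment in an unbranched dendrite preserves or reverses the order of the potentials that it receives.
This rules out the usual hard example, a running parity.
We instead let each bit round an integer state up to the next number whose parity equals that bit.
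This operation preserves order, yet it counts how often consecutive bits differ.
Suitable rescalings make every single bit almost uncorrelated with the result.
Composing this construction with itself hides larger and larger sets of bits.

\subsection{The cost of branching}

For spiking trees, the limiting quantity is the branching number.

\begin{theorem}\label{thm:branch}
Consider a soma with $k$ spiking children, each of which receives one independent fair bit.
Suppose that a statistical-query learner reaches $\|f-q\|^2\le1/(1200k^4)$ with probability at least $1/2$, for all weights and nondecreasing transfer functions.
Then $8Q/\tau^2+1\ge2^{k-1}$.
\end{theorem}

Thus, if the bound in Theorem~\ref{thm:upper} is to remain polynomial in $N$ and $1/\varepsilon$, no statistical-query learner can make it polynomial in either $k$ or $d$.

\subsection{Ordinary synapses and heterosynaptic plasticity}

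Input and merge nodes allow us to dispense with all regularity assumptions.
When the synaptic drive has a bounded density, ordinary synaptic weights can replace them.
Let input $i$ have mean $\mu_i$ and variance $\sigma_i^2$.
A student compartment forms the potential $V=\sum_iw_i(x_i-\mu_i)$ of its own synapses and uses the bin containing $V$ as its message.
It estimates the mean $\hat\phi(V)$ of $Y$ in each bin and updates
\begin{equation}\label{eq:syn}
 \Delta w_i=\Big\langle\big[Y-\hat\phi(V)\big]\,\frac{x_i-\mu_i}{\sigma_i^2}\Big\rangle .
\end{equation}
This is a binned version of the Isotron of \citet{KalaiSastry}.

\begin{proposition}\label{prop:syn}
Let the teacher have $n$ inputs and $K$ compartments, all spiking.
Assume that the inputs have known means and known finite, positive variances.
Assume also that the synaptic drive of each compartment with synapses, scaled to unit variance, has a density bounded by a known $L$.
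Then rule~\eqref{eq:syn}, followed by the spike nodes, reaches $\E\|f-q\|^2\le\varepsilon$ with $(n+2^k)\,\mathrm{poly}(K,L,1/\varepsilon)$ trials.
\end{proposition}

With exact bin means, the mean of \eqref{eq:syn} equals $\E[Y(x_i-\E[x_i\mid\text{bin}])]/\sigma_i^2$.
For Gaussian inputs, in the limit of fine bins, the factor that multiplies $Y$ becomes
\[
 \frac{x_i}{\sigma_i^2}-\frac{\mu_i}{\sigma_i^2}-\frac{V}{\operatorname{Var}V}\,w_i .
\]
If $\mu_i$ and $\sigma_i^2$ are both proportional to the input rate, as for filtered Poisson trains, the middle term is the same at all synapses.
We then obtain the three kinds of plasticity identified by \citet{Kreutzer}, with different coefficients: a variance-normalized homosynaptic term, a uniform heterosynaptic term and a heterosynaptic term proportional to the weight.
The proof of Proposition~\ref{prop:syn} does not use Gaussian inputs.

\section{Discussion}

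For trees with independent inputs, a polynomial learning bound can be free of the weights, transfer functions and input statistics.
Whether it can also be free of depth depends on the signals inside the tree.
With all-or-none spikes and bounded branching it can, and the cross-unit terms of the Fisher matrix are not needed.
With graded signals it cannot in the statistical-query model, even if those terms are available.
Dendritic spikes are usually valued for the computations that they add.
Our results suggest another benefit: a deep tree that communicates by spikes computes only functions that local plasticity can learn.

These statements have limits.
The student recovers the teacher's input-output map, and its nodes are richer than the teacher's compartments.
The exponents in Theorem~\ref{thm:upper} are far too large to predict biological learning times.
We assume a known feedforward tree, independent inputs, independent trials and a teaching signal that reaches every node.
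The lower bounds concern worst-case teachers with finely tuned parameters, and they do not cover learners outside the statistical-query model.
Finally, the exact cost of graded depth remains open, since our upper bound is exponential in $d$ and our lower bound is subexponential.

\section{Methods}

\subsection{One natural-gradient step}\label{sec:step}

For a set $I$ of inputs, write $g_I=\E[Y\mid x_I]$.
We use Theorem~1 of \citet{Mourtada}.
It states that, for any law of $(\xi,Z)\in\R^D\times\R$ with $\E[Z^2\mid\xi]\le B^2$, the minimum-norm least-squares predictor from $T$ independent samples, clipped to $[-B,B]$, has an expected squared risk at most $8B^2D/(T+1)$ above that of the best linear predictor.

Take $Z=Y-\frac12$ and $B=\frac12$.
If the features are functions of $x_I$ and $\Pi$ is the orthogonal projection onto their span, then rule~\eqref{eq:rule} satisfies
\begin{equation}\label{eq:oracle}
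 \E\|g_I-q\|^2\le\|g_I-\Pi g_I\|^2+2D/T .
\end{equation}
If the features are the indicators of a partition, then $q$ lies in their span, and so
\begin{equation}\label{eq:table}
 \E\|q-\Pi g_I\|^2\le2D/T .
\end{equation}
We apply these bounds conditionally on all earlier batches.

When the input distribution is known, statistical queries give the same bounds.
Choose an orthonormal basis of the feature span.
Clipping a basis function $\xi_j$ at $\pm\tau^{-1/2}$ changes $\E[Y\xi_j]$ by at most $\sqrt\tau/4$, because $(|t|-R)_+\le t^2/(4R)$.
One query then gives the clipped mean up to $\sqrt\tau$.
Hence $D$ queries determine $\Pi g_I$ with squared error at most $2D\tau$.
Clipping the result to $[0,1]$ can only bring it closer to $g_I$.
This yields \eqref{eq:oracle} and \eqref{eq:table} with $\tau=1/T$.

\subsection{The information lost by a message}

A message on $I$ is a finitely valued function $c$ of $x_I$.
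Obtain $x'$ from $x$ by resampling $x_I$ conditionally on $c$, and define the \emph{loss}
\[
 \Gamma(c)=\E|f(x)-f(x')| .
\]
Call $I$ a \emph{branch set} if it consists of the leaves in the subtrees of some non-spiking children of one compartment.
All messages of input and merge nodes are defined on branch sets.

\begin{lemma}\label{lem:loss}
(a) Messages $c_1,c_2$ on disjoint sets satisfy $\Gamma((c_1,c_2))\le\Gamma(c_1)+\Gamma(c_2)$.

(b) If $c$ is a message on a branch set $I$ and $r$ is any function of $c$, then
\[
 \E\big|g_I-\E[g_I\mid c]\big|\ \le\ \Gamma(c)=\E|g_I(x_I)-g_I(x_I')|\ \le\ 2\,\E|g_I-r| .
\]
\end{lemma}

\begin{proof}
(a) The two sets of inputs remain independent given $(c_1,c_2)$.
Resample them one after the other and use the triangle inequality.

(b) The inputs $x_I$ act only through a partial sum of one potential $V_v$, and this sum is a deterministic function of $x_I$.
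Generate every spike by comparing $\phi_u(V_u)$ with an independent uniform variable.
With these variables and the other inputs fixed, $Y$ is monotone in the partial sum.
The direction is the sign of the product of the weights between $v$ and the soma, so it is always the same.
Hence, for fixed $x_I$ and $x_I'$, the difference $f(x)-f(x')$ does not change sign as the other inputs vary.
Averaging over those inputs gives the equality.
The first inequality is Jensen's, and the second is the triangle inequality.
\end{proof}

The next lemma controls the merging of cells with similar conditional means, an operation familiar from \citet{Mansour}.

\begin{lemma}\label{lem:merge}
An input node has $\E\Gamma(c)\le2/m$.
If $T\ge32m^4$, a merge node with incoming messages $c_1,c_2$ has
\[
 \E\Gamma(c)\le2\Gamma(c_1)+2\Gamma(c_2)+2/m .
\]
\end{lemma}

\begin{proof}
At an input node, $g=g_{\{i\}}$ is monotone, say nondecreasing.
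Regard $x_i$ as an $(m+1)$st sample.
If it equals a stored sample, resampling does not change it.
Otherwise $|g(x_i)-g(x_i')|\le g(x_+)-g(x_-)$, where $x_\pm$ are its neighbours among the other samples, with $g(-\infty)=0$ and $g(\infty)=1$.
Summed over the untied points among all $m+1$ samples, these bounds add up to at most $2$.
Exchangeability gives $\E\Gamma(c)\le2/(m+1)$.

At a merge node, $D\le9m^2$ and $\Pi g_I=\E[g_I\mid c_1,c_2]$.
Lemma~\ref{lem:loss} gives $\E|g_I-\Pi g_I|\le\Gamma(c_1)+\Gamma(c_2)$, and \eqref{eq:table} gives $\E|q-\Pi g_I|\le3/(4m)$.
Rounding adds at most $1/(4m)$.
Now apply the last inequality of Lemma~\ref{lem:loss}(b), with $r$ the rounded prediction.
\end{proof}

\subsection{Errors at spike nodes and proof of Theorem~\ref{thm:upper}}

For a spiking compartment $v$, let $x_v$ be the inputs in its subtree, and put $p_v=\Prob(s_v=1\mid x_v)$ and $g_v=\E[Y\mid x_v]$.
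If $u$ is a spiking child of $v$, conditioning on $s_u$ gives
\begin{equation}\label{eq:affine}
 p_v=A_u+B_u\,p_u ,
\end{equation}
where $A_u$ and $B_u$ do not depend on $x_u$.
Here $|B_u|\le1$, and $B_u$ has constant sign because $\phi_v$ is monotone.
Set $\beta=1$ at the soma and $\beta_u=\beta_v\,\E B_u$.
Induction from the soma shows that
\begin{equation}\label{eq:beta}
 g_v=\text{const}+\beta_vp_v,\qquad |\beta_u|=|\beta_v|\,\E|B_u|\ \ge\ |\beta_v|\,\E B_u^2 .
\end{equation}
Define the error of a spike node by
\[
 E_v=2|\beta_v|\,\dist\big(p_v,\spn\{1,q_v\}\big)^2 ,
\]
with the distance taken in $L^2$.
At the soma, define $E_v=2\|f-q\|^2$ instead.

\begin{lemma}\label{lem:spike}
Suppose that the spike node $v$ has $D$ features, with $2D/T\le\zeta^2$ and $0<\zeta\le1/2$.
Then, summing over the spiking children $u$ of $v$,
\[
 \E E_v\le\Gamma(c_v)+\sum_uE_u+\zeta .
\]
\end{lemma}

\begin{proof}
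By independence, $L^2(x_v)$ is a tensor product.
It has one factor for each spiking child and one for the remaining inputs.
Let $\Pi_u$ project the factor of $u$ onto $\spn\{1,q_u\}$, and let $\Pi_0$ project the remaining factor onto the functions of $c_v$.
These projections commute, and their product $\Pi$ projects onto the feature span.
As in the error analysis of hierarchical tensor approximation \citep{Grasedyck}, this gives
\[
 \|(1-\Pi)p_v\|^2\le\|(1-\Pi_0)p_v\|^2+\sum_u\|(1-\Pi_u)p_v\|^2 .
\]
By \eqref{eq:affine}, $(1-\Pi_u)p_v=B_u\,(1-\Pi_u)p_u$.
Thus \eqref{eq:beta} gives $2|\beta_v|\,\|(1-\Pi_u)p_v\|^2\le E_u$.
Let a prime denote resampling given $c_v$.
Since $0\le p_v\le1$,
\[
 2|\beta_v|\,\|(1-\Pi_0)p_v\|^2=|\beta_v|\,\E(p_v-p_v')^2\le\E|g_v-g_v'|\le\Gamma(c_v).
\]
With $\delta=\|(1-\Pi)p_v\|^2$, we have shown that
\begin{equation}\label{eq:proj}
 2|\beta_v|\,\delta\le\Gamma(c_v)+\sum_uE_u .
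\end{equation}
Moreover, \eqref{eq:oracle} gives $\E\|g_v-q_v\|^2\le\beta_v^2\delta+\zeta^2$.
At the soma this proves the claim, because $2\zeta^2\le\zeta$.

Elsewhere we may assume $\beta_v\ne0$.
The squared distance in the definition of $E_v$ is at most $\operatorname{Var}p_v\le1/4$.
By \eqref{eq:beta}, it is also at most $\|g_v-q_v\|^2/\beta_v^2$.
Its expectation is therefore at most
\[
 \delta+\min\Big\{\frac14,\frac{\zeta^2}{\beta_v^2}\Big\}\le\delta+\frac{\zeta}{2|\beta_v|} .
\]
Multiply by $2|\beta_v|$ and use \eqref{eq:proj}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A spike node has $D\le3\cdot2^km$, so Lemma~\ref{lem:spike} applies with $\zeta=1/m$.
Unroll the recursions in Lemmas~\ref{lem:merge} and~\ref{lem:spike}.
Each of the at most $2N$ student nodes contributes at most $2/m$, and this contribution is doubled at every later merge node on the way to the soma.

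These merge nodes belong to at most $d+1$ consecutive compartments, since none follows a spike node.
Passing from a child $u$ through the merge tree of $v$ costs a factor of at most $2N_v/N_u$.
The product of these factors telescopes to at most $2^{d+1}N$.
Hence
\[
 2\,\E\|f-q\|^2\le2N\cdot2^{d+1}N\cdot\frac2m\le2\varepsilon .
\]
The student uses at most $2NT$ trials.
Each node sorts $m$ numbers or solves one least-squares problem with $D\le T$.
\end{proof}

\subsection{A criterion for statistical-query lower bounds}

We use the standard argument from near-orthogonality \citep{Blum,Szorenyi}, centred at a reference function as in \citet{Feldman}.

\begin{lemma}\label{lem:sq}
Let $f_0,f_1,\dots,f_J$ take values in $[0,1]$, and suppose that $|\E[(f_\theta-f_0)(f_{\theta'}-f_0)]|\le1/J$ for all distinct $\theta,\theta'\ge1$.
Suppose that no function is within squared distance $\varepsilon$ of more than $B$ of $f_1,\dots,f_J$.
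A learner that reaches error $\varepsilon$ with probability at least $1/2$ on each of them satisfies $8Q/\tau^2+B\ge J/2$.
\end{lemma}

\begin{proof}
The Gram matrix of the functions $f_\theta-f_0$ has operator norm at most $2$.
The means of a query $\psi$ under $f_\theta$ and under $f_0$ differ by $\E[(f_\theta-f_0)(\psi(x,1)-\psi(x,0))]$.
The squares of these differences sum to at most $8$, so at most $8/\tau^2$ of the differences exceed $\tau$.

Answer each query by its mean under $f_0$ whenever this is allowed.
For each value of the learner's random seed, all but $8Q/\tau^2$ teachers then produce the same answers and the same output.
That output is accurate for at most $B$ teachers.
Average over the seed.
\end{proof}

\subsection{Order-preserving computation that hides small sets of inputs}

An \emph{ordered program} reads bits $a_1,\dots,a_n$ once each, in this order.
It has finite, totally ordered state sets $S_0,\dots,S_n$, with $|S_0|=1$ and $S_n=\{0,1\}$.
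Its steps $F_t(\cdot,a):S_{t-1}\to S_t$ are nondecreasing for each $a\in\{0,1\}$.
The final state is the output, and $\max_t|S_t|$ is the \emph{width}.
Such programs are monotone branching programs in the sense of \citet{Meka}.

We call the program \emph{excitatory} if $F_t(s,0)\le F_t(s,1)$ always holds.
We call it \emph{non-crossing} if $F_t(s,a)\le F_t(s',a')$ for all $s<s'$ and all $a,a'$.
A nondecreasing map that reads no input can be absorbed into the preceding step without affecting these properties.

\begin{lemma}\label{lem:compose}
Let $G$ be a non-crossing program of width $W$, and let $h$ be an ordered program of width $W'$.
Then $G(h,\dots,h)$, on disjoint blocks of inputs, has an ordered program of width at most $WW'$.
It is excitatory if $G$ and $h$ are.
\end{lemma}

\begin{proof}
While reading a block, use the state $(s,r)$, where $s$ is the state of $G$ and $r$ is the state of $h$.
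Let $F$ be the pending step of $G$.
Order the pairs first by $s$.
For equal $s$, use the order of $r$ if $F(s,0)\le F(s,1)$, and its reverse otherwise.
The steps of $h$ preserve both orders.
At the end of the block, $r\in\{0,1\}$.
The map $(s,r)\mapsto F(s,r)$ is nondecreasing, by the choice of orientation and because $G$ is non-crossing.
If $G$ is excitatory, no order is reversed, which gives the last claim.
\end{proof}

From now on, all bits are independent and fair.

\begin{lemma}\label{lem:gadget}
For every $\ell\ge2$ there is a non-crossing program $G$ with $M=300\ell(2\ell+1)$ inputs and width at most $M$, such that for every position $t$ and value $a$,
\[
 \big|\Prob(G=1\mid a_t=a)-\tfrac12\big|\le3\cdot2^{-\ell} .
\]
\end{lemma}

\begin{proof}
\emph{Construction.}
The state is an integer $s$, initially $0$.
There are $2\ell+1$ stages, each of which reads $n_0=300\ell$ bits.
A bit $a$ acts by
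\[
 s\mapsto s+\ind[s+a\text{ is odd}] .
\]
This step is non-crossing, because its result is $s$ or $s+1$.
After each of the first $\ell$ stages, apply $s\mapsto\lfloor s/3\rfloor$.
After each of the next $\ell$ stages, apply $s\mapsto3s$.
After the last stage, output $\ind[s>s_*]$.

Averaged over its bit, a step adds an independent fair element of $\{0,1\}$ to the state.
Multiplication by $3$ followed by one step halves the largest atom of the state's law, and further steps do not increase it.
The final law therefore has atoms of size at most $2^{-\ell}$.
We can choose the integer $s_*$ so that $|\Prob(G=1)-\frac12|\le2^{-\ell}$.

\emph{The effect of one bit.}
Fix a position $t$, and let $\mu$ be the law of the state just before it.
For $s\in\Z$, let $U(s)$ be the probability of output $1$ when the state just after it is $s$.
Then $U$ increases from $0$ to $1$, and $\nu(s)=U(s+1)-U(s)$ is a probability distribution with finite support.
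We have
\begin{equation}\label{eq:effect}
 \Prob(G=1\mid a_t=1)-\Prob(G=1\mid a_t=0)=\sum_s(-1)^s\mu(s)\nu(s).
\end{equation}
It suffices to bound the modulus of this sum by $3\cdot2^{-\ell}$.

The law $\nu$ evolves backwards in time from the point mass at $s_*$.
Passing backwards through a step adds an independent fair element of $\{0,-1\}$.
Passing backwards through $s\mapsto\lfloor s/3\rfloor$ maps $\nu$ by $s\mapsto3s+2$.
Passing backwards through $s\mapsto3s$ maps it by $s\mapsto\lfloor s/3\rfloor$.

If $t$ lies in the last stage, the halving argument gives $\max\mu\le2^{1-\ell}$.
If $t$ lies in the first stage, it gives $\max\nu\le2^{1-\ell}$.
In both cases the modulus of \eqref{eq:effect} is at most $2^{1-\ell}$.

For any other $t$, each of $\mu$ and $\nu$ arises from some law by a full stage, one rescaling and some further steps.
After a full stage, the characteristic function at frequency $\omega$ has modulus at most $|\cos(\omega/2)|^{n_0}$.
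If $\dist(\omega,2\pi\Z)\ge\pi/20$, this is at most $\cos(\pi/40)^{n_0}\le2^{-\ell}$.
An expansion by $3$ replaces $\omega$ by $3\omega$ in this bound.
For a contraction, expand the $3$-periodic function $e^{i\omega(\lfloor s/3\rfloor-s/3)}$ to obtain
\[
 e^{i\omega\lfloor s/3\rfloor}=\sum_{r=0}^2\gamma_r(\omega)\,e^{i(\omega+2\pi r)s/3},\qquad|\gamma_r(\omega)|\le1 .
\]
Further steps do not increase the modulus.
With either rescaling, we conclude that
\[
 |\hat\mu(\omega)|,\ |\hat\nu(\omega)|\le3\cdot2^{-\ell}
 \quad\text{whenever}\quad\dist\big(\omega,\tfrac{2\pi}3\Z\big)\ge\tfrac{3\pi}{20} .
\]
The distance from $\pi$ to $\frac{2\pi}3\Z$ is $\frac\pi3>2\cdot\frac{3\pi}{20}$.
Hence at least one of $\omega$ and $\pi-\omega$ always meets this condition.
The sum in \eqref{eq:effect} equals $\frac1{2\pi}\int_0^{2\pi}\hat\mu(\omega)\hat\nu(\pi-\omega)\,d\omega$, which gives the required bound.

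\emph{Width.}
During the first $\ell+1$ stages, the state stays in $[0,2n_0]$.
At every later point, $\nu$ is supported in an interval $[s_-,s_+]$ of length at most $2n_0$.
Indeed, going backwards, a stage adds $n_0$ to the length $\lambda$, and a rescaling reduces it to at most $\lambda/3+1$.
States $s\le s_-$ give output $0$ on every continuation, and states $s\ge s_++1$ give output $1$.
We may therefore clip the state to $[s_-,s_++1]$ at all these points.
Clipping is nondecreasing and leaves the output unchanged.
The width is then at most $2n_0+2\le M$.
\end{proof}

\begin{lemma}\label{lem:hide}
For $j=2^i$ with $i\ge1$, there is an ordered program $h$ of length and width $2^{O(i^2)}$ with the following property.
Conditionally on any values of fewer than $j$ inputs, the probability that $h=1$ is within $\eta=2^{-3j+O(i^2)}$ of $1/2$.
\end{lemma}

\begin{proof}
Take $G$ from Lemma~\ref{lem:gadget} with $\ell=3j$, so that $M=O(4^i)$.
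Let $h_0$ output a single input bit, and let $h_{t+1}=G(h_t,\dots,h_t)$.
By Lemma~\ref{lem:compose}, $h=h_i$ has length $M^i$ and width at most $2M^i$.

Let $\eta_t$ be the largest deviation from $1/2$ of the probability that $h_t=1$, given fewer than $2^t$ inputs.
Then $\eta_0=0$.
If fewer than $2^{t+1}$ inputs of $h_{t+1}$ are fixed, at most one block contains $2^t$ or more of them.
The blocks remain independent.
Replacing the outputs of all other blocks by fair bits changes the probability by at most $M\eta_t$.
Lemma~\ref{lem:gadget} then gives $\eta_{t+1}\le3\cdot2^{-\ell}+M\eta_t$.
Thus $\eta_i\le3\cdot2^{-\ell}M^i$.
\end{proof}

\subsection{From programs to dendrites}

The next lemma combines the unit-interval representation of \citet{Scott} with the observation that compositions of leaky rectifiers can imitate increasing maps \citep[see][]{Duan}.
We prove the quantitative form that we need.

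\begin{lemma}\label{lem:dendrite}
An excitatory ordered program of length $n$ and width at most $W$ is computed exactly by an unbranched dendrite with a threshold soma and $O(nW^2)$ graded compartments with $\phi(V)=\max(V,V/2)$.
The tree depends only on $n$ and $W$.
\end{lemma}

\begin{proof}
Consider one step $F$, and number its incoming states $1,2,\dots$ in order.
Sort the pairs $(s,a)$ lexicographically by $(F(s,a),s,a)$.
In this order, $(s,a)$ increases with $s$ for each $a$, and $(s,0)$ precedes $(s,1)$.

We choose codes $e(s)\in\R$ so that the numbers $e(s)+a$ appear in the same order.
Put $e(1)=0$, and suppose that all states below $s$ have codes.
If $(s,0)$ falls between two consecutive pairs already placed, let $e(s)$ be the midpoint of their numbers.
Otherwise it follows all of them, and we let $e(s)$ be their maximum plus $1$.
Since $e(s)>e(s-1)$, the number $e(s)+1$ exceeds all previous ones, as required.
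All these numbers are distinct multiples of $2^{-W}$ in $[0,2W]$.
Give the two output states the codes $0$ and $1$.

Represent a state by any number within $\kappa=2^{-W-2}$ of its code.
After the input bit is added, the possible values lie in disjoint intervals, and those with the same next state are consecutive.
It suffices to find an increasing map that sends the two extreme endpoints of each such group to $e'\pm\kappa$, where $e'$ is the code of its next state.
This is an interpolation problem for at most $2W$ points.
All source and target gaps lie between $2^{-W-1}$ and $3W$.

The maps
\[
 V\mapsto t+2\phi(V-t)\qquad\text{and}\qquad V\mapsto t-\phi(t-V)
\]
are the identity below $t$, and they have slopes $2$ and $1/2$ above $t$.
Match the first point by a translation, and then match the others from left to right.
Place $t$ at the last matched point, and double or halve the next gap until it is more than half of its target and at most equal to it.
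One more map of slope $2$, with $t$ in that gap, matches the next point exactly.
The accumulated slope beyond this point is within a factor $2$ of the ratio of the target gap to the source gap.
All these ratios lie between $2^{-O(W)}$ and $2^{O(W)}$, so each point needs $O(W)$ maps.

Each map uses one compartment, with the affine parts absorbed into weights and biases.
The input bit is attached to the first compartment of its step.
Maps with $t$ above all reachable values act as the identity, and we use them to pad every step to the same length.
Finally, the soma tests whether the represented value exceeds $1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:depth}}

Put $\gamma=\frac14-\varepsilon$.
Take $h$, $j=2^i$ and $\eta$ from Lemma~\ref{lem:hide}, with $i$ large.
Constants may depend on $\gamma$.
The second and third steps below follow the method of \citet{Dachman}, who place a hard function on a slice of the cube and then apply a noise-sensitive monotone function.
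For the latter we use recursive majority \citep{Mossel}.

\emph{Step 1: many nearly independent functions.}
Let $h$ have $n_1$ inputs, and choose a prime $P\in[n_1,2n_1]$.
Let $\theta$ range over the $J=2^j$ polynomials over $\mathbb F_P$ of degree less than $j$ with coefficients in $\{0,1\}$.
On $n_1$ blocks of $P$ bits each, define
\[
 h_\theta(x)=h\big(x_{1,\theta(1)},\dots,x_{n_1,\theta(n_1)}\big).
\]
This is an ordered program that ignores the unselected bits.
Add ignored bits until the total number $n_2$ is one less than a power of two, which at most doubles it.

Distinct polynomials agree at fewer than $j$ points.
Given the bits that they share, $h_\theta$ and $h_{\theta'}$ are independent, and each is within $\eta$ of a fair bit.
Hence the pair $(h_\theta,h_{\theta'})$ is within total variation distance $2\eta$ of two independent fair bits.

\emph{Step 2: making the program excitatory.}
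Let $y$ be uniform on $\{0,\dots,n_2\}$, with further input bits as its binary digits.
Write $|x|$ for the number of ones in $x$, and define
\[
 H_\theta(x,y)=\ind\big[\,|x|+y+h_\theta(x)>n_2\,\big].
\]
Use as state the pair consisting of the running total of $|x|+y$ and the state of $h_\theta$, ordered lexicographically.
Every step preserves this order, and reading a one gives a larger state than reading a zero.
The final test is nondecreasing because $h_\theta\in\{0,1\}$.
So $H_\theta$ has an excitatory ordered program of length and width $2^{O(i^2)}$.

The event $|x|+y=n_2$ has probability $p=1/(n_2+1)$ and is independent of $x$.
On this event, $H_\theta=h_\theta$.
Off this event, $H_\theta$ does not depend on $\theta$, and it is a fair bit by symmetry under complementing all inputs.

\emph{Step 3: amplification.}
Let $f_\theta$ be the recursive three-input majority of depth $r$, applied to $3^r$ copies of $H_\theta$ on disjoint inputs.
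Counting ones gives an excitatory, non-crossing program of width at most $4$ for the majority of three bits.
By Lemma~\ref{lem:compose}, $f_\theta$ has an excitatory ordered program.
Let $f_0$ be the conditional probability of output $1$, given the inputs, when each occurrence of $h_\theta$ is replaced by an independent fair coin.

Run this randomized function twice on the same random inputs, with independent coins.
The two versions of each $H$ are fair bits with correlation $\rho_0=1-p$.
Each layer of majorities keeps the bits fair and maps the correlation $\rho$ to $\rho'=(3\rho+\rho^3)/4$.
Thus
\[
 1-\rho'=(1-\rho)\Big(1+\frac{\rho+\rho^2}4\Big),
\]
and some $r=O(\log(1/p))=O(i^2)$ gives a final correlation of at most $\gamma$.
The two runs then disagree with probability at least $(1-\gamma)/2$.
With this $r$, the programs for $f_\theta$ have length and width $2^{O(i^2)}$.

Now use $h_\theta$ instead of coins in the first run, or $h_{\theta'}$ in the second, or both, where $\theta\ne\theta'$.
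By Steps~1 and~2, each choice changes the joint law of the two outputs by at most $2\cdot3^r\eta$ in total variation.
In particular, $\E f_\theta f_{\theta'}$, $\E f_\theta f_0$ and $\E f_0f_{\theta'}$ are all within $2\cdot3^r\eta$ of $\E f_0^2$.
Since $3^r\eta=2^{-3j+O(i^2)}$, for large $i$ we obtain
\[
 \big|\E[(f_\theta-f_0)(f_{\theta'}-f_0)]\big|\le6\cdot3^r\eta\le\frac1J,
 \qquad\|f_\theta-f_{\theta'}\|^2\ge\frac12-\gamma .
\]

\emph{Step 4: conclusion.}
Suppose that $B$ of the $f_\theta$ lie within squared distance $\varepsilon$ of one function.
Their mean squared distance from it is at least half their mean squared distance from each other.
Therefore
\[
 \tfrac14-\gamma\ge\tfrac12\big(1-\tfrac1B\big)\big(\tfrac12-\gamma\big),
\]
which gives $B\le1/(2\gamma)$.
Lemma~\ref{lem:sq} now yields $Q/\tau^2\ge J/32$ for large $i$.

By Lemma~\ref{lem:dendrite}, all $f_\theta$ are realized on one unbranched tree with at most $2^{Ci^2}$ nodes, for a constant $C$.
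Given $N$, take the largest $i$ with $2^{Ci^2}\le N$, and pad the tree to $N$ nodes with compartments that act as the identity.
Then $i=\Omega(\sqrt{\log N})$ and $J=2^{2^i}$, which proves the theorem.
\qed

\subsection{Proof of Theorem~\ref{thm:branch}}

Put $W=2k$, $Z=6k^2$ and $z_u=2x_u-1$.
We define one teacher for each $A\subseteq\{1,\dots,k\}$.
A child $u\notin A$ has weight $W$ and spikes exactly when $x_u=1$.
A child $u\in A$ has weight $W+1$ and spikes with probability $\frac12+\frac{z_uW}{2(W+1)}$.
With zero bias, the somatic potential $V$ is an integer in $[0,k(2k+1)]$.
Writing $\chi_A=\prod_{u\in A}z_u$, we have
\[
 \E[V\mid x]=W|x|+\frac{|A|}2,\qquad
 \E[(-1)^V\mid x]=\Big(-\frac W{W+1}\Big)^{|A|}\chi_A .
\]
On these integers, give the soma the transfer function
\[
 \phi(V)=\frac1Z\Big(V+1+\frac{k-|A|}2+\alpha(-1)^V\Big),\qquad
 \alpha=\frac14\Big(-\frac{W+1}W\Big)^{|A|} .
\]
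Since $|\alpha|\le e^{1/2}/4<1/2$, this function is increasing and takes values in $[0,1]$.
The teacher's firing probability is
\[
 f_A=f_0+\frac{\chi_A}{4Z},\qquad f_0=\frac{W|x|+1+k/2}Z .
\]
The $2^k$ functions $f_A-f_0$ are orthogonal.
Distinct teachers have squared distance $1/(288k^4)$, which exceeds four times the required error.
Apply Lemma~\ref{lem:sq} with $J=2^k$ and $B=1$.
\qed

\subsection{Proof of Proposition~\ref{prop:syn}}

We adapt the perceptron-type argument of \citet{KalaiSastry} to the loss $\Gamma$.
Fix a compartment with synapses, and standardize its inputs by $z_i=(x_i-\mu_i)/\sigma_i$, so that $\E zz^\top=\mathrm{Id}$.
We have $\E[Y\mid z]=g(U)$, where $U=\theta\cdot z$ has a density bounded by $L$, $|\theta|=1$, and $g$ is nondecreasing after a suitable choice of the sign of $\theta$.

Let $R$ be a positive integer, and let $w$ be the student's weight vector in these coordinates.
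The message $c$ is the bin containing $w\cdot z/|w|$, among $2R^2$ bins of width $1/R$ that cover $[-R,R]$ and the two tails.
For $w=0$, the message is constant.
The exact update is $\Delta=\E[(Y-\E[Y\mid c])z]$.
We claim that
\begin{equation}\label{eq:three}
 |\Delta|\le\frac12,\qquad|w\cdot\Delta|\le\frac{|w|}R,\qquad\theta\cdot\Delta\ge\frac{\Gamma(c)^2}{16L} .
\end{equation}
The first bound is Bessel's inequality.
For the second, note that $w\cdot z/|w|$ is within $\frac1{2R}+\frac1{4R}$ in $L^1$ of a function of $c$, namely the midpoint of its bin or $\pm R$ in the tails.
The variable $Y-\E[Y\mid c]$ is bounded by $1$ and orthogonal to all such functions.

For the third, let $U'$ be $U$ resampled given $c$.
Monotonicity gives $2\,\theta\cdot\Delta=\E\big[|g(U)-g(U')|\,|U-U'|\big]$.
Use Lemma~\ref{lem:loss}(b), and split according to whether $|U-U'|\le a$.
For every $a>0$, this gives
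\[
 \Gamma(c)\le\E[g(U+a)-g(U-a)]+\frac{2\,\theta\cdot\Delta}a\le2La+\frac{2\,\theta\cdot\Delta}a .
\]
Optimizing over $a$ proves \eqref{eq:three}.

Start from $w_0=0$ and make $S=R^2$ updates $w_{t+1}=w_t+\hat\Delta_t$.
Each update uses $T_1=32R^4+4nR^2$ trials to estimate the bin means by \eqref{eq:rule}, and $T_1$ further trials to form the average in \eqref{eq:syn}.
Put $e_t=|\hat\Delta_t-\Delta_t|$.
By \eqref{eq:table}, Bessel's inequality and the variance of a sample mean,
\[
 \E e_t\le\sqrt{8R^2/T_1}+\sqrt{n/T_1}\le1/R .
\]
From \eqref{eq:three}, $|w_t+\Delta_t|^2\le(|w_t|+1/R)^2+1/4$.
Induction on $t$, together with the third bound in \eqref{eq:three}, gives
\[
 \sum_{t<S}\frac{\Gamma(c_t)^2}{16L}-\sum_{t<S}e_t\ \le\ \theta\cdot w_S\ \le\ |w_S|\ \le\ \frac{\sqrt S}2+\frac SR+\sum_{t<S}e_t .
\]
Stop at a uniformly random time $t<S$.
Then $\E\Gamma(c_t)^2\le56L/R$, and hence $\E\Gamma(c_t)\le8\sqrt{L/R}$.

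Choose $R=\lceil64LK^2/\varepsilon^2\rceil$, so that every compartment has $\E\Gamma(c_v)\le\varepsilon/K$.
Then train the spike nodes with $\zeta=\varepsilon/(2K)$ in Lemma~\ref{lem:spike}.
They have $D\le2^k(2R^2+2)$ features, so batches of size $O(2^kR^2K^2/\varepsilon^2)$ suffice.
Summing Lemma~\ref{lem:spike} over the tree gives $2\,\E\|f-q\|^2\le\varepsilon+\varepsilon/2$.
The total number of trials is $O(KR^2T_1+2^kR^2K^3/\varepsilon^2)$, which has the stated form.
\qed

\end{document}
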